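# A SHORT PROOF OF THE SELF–DUAL EMBEDDING THEOREM FOR CONIC CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A conic convex program can be solved without a known feasible point by embedding it in a larger self–dual program. For closed, solid and pointed cones in finite dimension, Luo, Sturm and Zhang showed what any weakly centered sequence of the embedding delivers: a complementary solution, a certificate of strong infeasibility, or approximate solutions with controlled objective values. We give a short proof of their theorem at full strength. All its assertions follow from one estimate on the distance to a subspace, without Farkas' lemma or a strong duality theorem. We also prove that weakly centered sequences exist, with any centrality constant below one. Here one separating hyperplane replaces the theory of barrier functions. Finally, we rederive their classification of strongly feasible programs, with two clauses amended. A three–dimensional example shows that these two clauses fail as originally stated.

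**Key words:** Self–dual embedding, conic convex programming, weakly centered sequence, infeasibility certificate.

**AMS subject classification:** 90C25, 90C46, 90C51.

## 1 Introduction

An interior point method needs a starting point, and it should return something useful even when the problem has no solution. For linear programming, Ye, Todd and Mizuno [16] met both needs by adding an artificial variable to the homogeneous model of Goldman and Tucker [2]. Their embedding has two distinguished scalar variables, here called $\tau$ and $\kappa$. In the limit, a positive $\tau$ gives an optimal solution and a positive $\kappa$ gives a proof of infeasibility.

Potra and Sheng [12] and De Klerk, Roos and Terlaky [5] carried the technique over to semidefinite programming. General cones were treated by Nesterov, Todd and Ye [10] and by Luo, Sturm and Zhang [7]. The new difficulty is that $\tau$ and $\kappa$ may both tend to zero. The main theorem of [7], Theorem 4 there, covers this case too. It assumes only that the iterates are *weakly centered*: the duality gap of the embedding tends to zero, and $\tau\kappa$ is at least a fixed fraction of it. Theorems 5 and 6 of [7] add bounds on the optimal values.

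The proof in [7] first establishes that the embedding is itself a self–dual conic program. It then applies an argument of Güler and Ye [3] to the optimal solutions of that program. Strong infeasibility is handled by a conic Farkas lemma. The value bounds rest on the duality between optimal values and subvalues, quoted from [6]. The existence of weakly centered sequences comes from the theorem of Nesterov and Nemirovskii [9] that every closed, solid and pointed convex cone has a logarithmically homogeneous barrier, together with the theory of conjugate barriers.

Barriers also underlie the later analyses of Karimi and Tunçel [4] and Nesterov [8]. Permenter, Friberg and Andersen [11] treat the case $\tau=\kappa=0$ by facial reduction. The closest recent result is due to Cummins, Santamaria and O'Donoghue [1, Theorem 4.7]. They bound $\tau$ or $\kappa$ from below along a particular barrier path, given that an optimal pair or an infeasibility certificate exists.

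Our proof uses only that a weakly centered sequence is bounded, lies in the cone, and is within distance $O(\tau\kappa)$ of a subspace which it approaches. Dividing this estimate by $\tau$, by $\kappa$ or by $\tau\kappa$ gives the assertions of the theorem. We need neither the self–duality of the embedding, nor Farkas' lemma, nor subvalue duality. For existence we separate two convex sets and apply the inequality of arithmetic and geometric means.

Several ingredients are borrowed. Pairing an iterate with a fixed solution is the idea of [3], and related estimates occur in [1, 4, 10]. The division of residuals by $\tau$ and $\kappa$ appears in [7] in qualitative form, and the orthogonality identities go back to [16]. The existence proof is similar in spirit to the convex analytic proofs of surjectivity theorems for monotone operators by Simons and Zălinescu [14, 15].

Sections 2 and 3 fix the terminology and describe the embedding. The main theorem is proved in Section 4. Section 5 applies it to a primal–dual pair and corrects Theorem 8 of [7]. Section 6, which does not depend on the results of Sections 4 and 5, proves existence. Section 7 concludes. Statement numbers in [7] refer to its November 1999 revision.

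## 2 Preliminaries

Let $\mathcal K\subset\Re^n$ be a closed, solid and pointed convex cone. Its dual cone $\mathcal K^*$ has the same properties, and $\mathcal K^{**}=\mathcal K$. Given a subspace $\mathcal A$ and vectors $b\in\mathcal A^\perp$ and $c\in\mathcal A$, consider

$$\text{(P)}\quad p^*=\inf\{c^{\mathrm T}x\mid x\in(b+\mathcal A)\cap\mathcal K\},$$

$$\text{(D)}\quad d^*=\inf\{b^{\mathrm T}z\mid z\in(c+\mathcal A^\perp)\cap\mathcal K^*\}.$$

We state the terminology for (P); that for (D) is symmetric. A feasible program is *strongly feasible* if $b+\mathcal A$ meets $\operatorname{int}\mathcal K$, and *weakly feasible* otherwise. An infeasible program is *strongly infeasible* if $\operatorname{dist}(b+\mathcal A,\mathcal K)>0$, and *weakly infeasible* otherwise. The program is *solvable* if its infimum is attained.

A *direction* is a vector $x\in\mathcal A\cap\mathcal K$. It is *improving* if $c^{\mathrm T}x<0$, and a *lower level direction* if $c^{\mathrm T}x\le0$. Vectors $x_k\in\mathcal K$ form an *improving direction sequence* if $\operatorname{dist}(x_k,\mathcal A)\to0$ and $\limsup c^{\mathrm T}x_k<0$.

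We use three elementary facts. First, expanding $(x-b)^{\mathrm T}(z-c)=0$ gives

$$x^{\mathrm T}z=c^{\mathrm T}x+b^{\mathrm T}z\qquad(x\in b+\mathcal A,\ z\in c+\mathcal A^\perp).\tag{1}$$

For a feasible pair this quantity is nonnegative. If it is zero, the pair is called *complementary*, and both members are optimal.

Second, if $\mathcal K$ contains the closed ball of radius $r>0$ about $y$, then

$$y^{\mathrm T}z\ge r\|z\|\qquad(z\in\mathcal K^*),\tag{2}$$

because $y-rz/\|z\|\in\mathcal K$ for $z\neq0$.

Third, for a direction $x$, the function $z\mapsto x^{\mathrm T}z$ is nonnegative on $\mathcal K^*$ and equals $c^{\mathrm T}x$ on $c+\mathcal A^\perp$. So an improving direction makes (D) strongly infeasible. Likewise, a nonzero lower level direction prevents (D) from being strongly feasible.

## 3 Self–Dual Embedding

Following [7], we call (P) *self–dual* if, for a symmetric permutation matrix $\Pi$,

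$$c=\Pi b,\qquad \mathcal A^\perp=\Pi\mathcal A,\qquad \mathcal K^*=\Pi\mathcal K,$$

and we then denote it by (SD). A solid convex cone with $\mathcal K^*=\Pi\mathcal K$ is automatically closed and pointed, so this is exactly the setting of [7, Theorem 4].

The isometry $\Pi$ maps (SD) onto its dual. Hence an improving direction makes (SD) itself strongly infeasible. By (1), every feasible $y$ satisfies $2c^{\mathrm T}y=y^{\mathrm T}\Pi y\ge0$, so $p^*\ge0$. A feasible $y$ is *self–complementary* if $y^{\mathrm T}\Pi y=0$.

For vectors $w=(x,\tau,\kappa)\in\Re^{n+2}$ we use the nondegenerate symmetric bilinear form

$$\langle w,w'\rangle:=x^{\mathrm T}\Pi x'+\tau\kappa'+\kappa\tau'.$$

The homogeneous model consists of the subspace and the cone

$$\mathcal H:=\{w\mid x\in\tau b+\mathcal A,\ \kappa=-c^{\mathrm T}x\},\qquad \mathcal C:=\mathcal K\times\Re_+\times\Re_+ .$$

Fix any $\iota\in\operatorname{int}\mathcal C$.

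**Lemma 1**

1. *$g\in\mathcal H$ if and only if $\langle g,h\rangle=0$ for all $h\in\mathcal H$.*
2. *$g\in\mathcal C$ if and only if $\langle g,w\rangle\ge0$ for all $w\in\mathcal C$.*
3. *There is $r>0$ such that $\langle\iota,w\rangle\ge r\|w\|$ for all $w\in\mathcal C$.*

**Proof.** The elements of $\mathcal H$ are the vectors $(\tau b+a,\tau,-c^{\mathrm T}a)$ with $a\in\mathcal A$ and $\tau\in\Re$. Since

$$(\tau b+a)^{\mathrm T}\Pi(\tau'b+a')=\tau c^{\mathrm T}a'+\tau'c^{\mathrm T}a,$$

the form vanishes on $\mathcal H\times\mathcal H$. As $\dim\mathcal H=\dim\mathcal A+1=(n+2)/2$, item 1 follows. Item 2 restates $\mathcal K^*=\Pi\mathcal K$. Item 3 is (2) for the cone $\mathcal C$, applied to $(\Pi x,\kappa,\tau)\in\mathcal C^*$. $\square$

Put $N:=\langle\iota,\iota\rangle/2>0$. The embedding is

$$\text{(E)}\quad\min\{N\theta\mid w\in\mathcal C,\ \ w-\theta\iota\in\mathcal H,\ \ \langle\iota,w\rangle=(1+\theta)N\}.$$

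This is the program (13)–(15) of [7], where $\tau,\kappa,\theta$ are called $x_0,z_0,y_0$. The point $(w,\theta)=(\iota,1)$ is feasible.

## 4 Weakly Centered Sequences

**Definition 1** *Feasible solutions $(w_k,\theta_k)$, $k=1,2,\ldots$, of (E) form a* weakly centered sequence *if $\theta_k\to0$ and, for some $\omega\in(0,1)$,*

$$\tau_k\kappa_k\ge\omega N\theta_k>0\quad\text{for all }k.$$

We drop the index $k$ from now on. Limits are taken as $k\to\infty$, and constants in $O(\cdot)$ do not depend on $k$.

**Lemma 2** *A weakly centered sequence is bounded. Every cluster point $\bar w$ of $w$ lies in $\mathcal H\cap\mathcal C$ and satisfies $\bar x^{\mathrm T}\Pi\bar x=\bar\tau\bar\kappa=0$. Moreover, for each fixed $y\in b+\mathcal A$,*

$$\operatorname{dist}(x,\tau b+\mathcal A)=O(\tau\kappa),\tag{3}$$

$$c^{\mathrm T}x+\kappa=O(\tau\kappa),\tag{4}$$

$$x^{\mathrm T}\Pi y+\kappa-\tau c^{\mathrm T}y=O(\tau\kappa).\tag{5}$$

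**Proof.** Boundedness follows from item 3 of Lemma 1. Next,

$$\operatorname{dist}(w,\mathcal H)\le\theta\|\iota\|=O(\tau\kappa).$$

Each left-hand side in (3)–(5) is a fixed linear function of $w$, or the norm of one, and it vanishes on $\mathcal H$. In (5) it is $\langle w,h\rangle$ with $h=(y,1,-c^{\mathrm T}y)\in\mathcal H$. This proves the estimates.

Since $\theta\to0$, we have $\bar w\in\mathcal H\cap\mathcal C$. Hence $0=\langle\bar w,\bar w\rangle=\bar x^{\mathrm T}\Pi\bar x+2\bar\tau\bar\kappa$, and both terms are nonnegative. $\square$

We now prove the main theorem. Items 1–4 contain Theorem 4 of [7], and item 5 is Theorem 5 of [7].

**Theorem 1** *Let (SD) be self–dual. Every weakly centered sequence for (E) has the following properties.*

1. *If (SD) has a self–complementary solution, then $\liminf\tau>0$, the sequence $x/\tau$ is bounded, and its cluster points are self–complementary solutions. Otherwise $\tau\to0$.*
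2. *If (SD) is strongly infeasible, then $\liminf\kappa>0$, the sequence $x/\kappa$ is bounded, and its cluster points are improving directions. Otherwise $\kappa\to0$.*
3. *If $\kappa\to0$, then the points $x/\tau\in\mathcal K$ satisfy*
$$\operatorname{dist}(x/\tau,\,b+\mathcal A)\to0,\qquad (c^{\mathrm T}x+\kappa)/\tau\to0\le p^*.$$
4. *If $\kappa/\tau\to\infty$, then (SD) is infeasible and the points $x/\kappa\in\mathcal K$ form an improving direction sequence:*
$$\operatorname{dist}(x/\kappa,\,\mathcal A)\to0,\qquad c^{\mathrm T}x/\kappa\to-1.$$
5. *$\limsup\kappa/\tau\le p^*$.*

**Proof.**

1. Let $y$ be self–complementary. Then $c^{\mathrm T}y=0$ and $x^{\mathrm T}\Pi y\ge0$, so (5) gives $\kappa=O(\tau\kappa)$. Thus $\liminf\tau>0$. In the other direction, any cluster point $\bar w$ with $\bar\tau>0$ gives the self–complementary solution $\bar x/\bar\tau$, by Lemma 2. Since $w$ is bounded, this proves the remaining assertions.

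2. By (3),
$$\operatorname{dist}(\mathcal K,\,b+\mathcal A)\le\operatorname{dist}(x/\tau,\,b+\mathcal A)=O(\kappa).$$
So strong infeasibility implies $\liminf\kappa>0$. In the other direction, any cluster point $\bar w$ with $\bar\kappa>0$ has $\bar\tau=0$. Then $\bar x/\bar\kappa$ is an improving direction, and (SD) is strongly infeasible. Again the remaining assertions follow from the boundedness of $w$.

3. Divide (3) and (4) by $\tau$.

4. Since $\kappa$ is bounded, $\tau\to0$. Dividing (3) and (4) by $\kappa$ gives
$$\operatorname{dist}(x/\kappa,\mathcal A)\le\|b\|\tau/\kappa+O(\tau),\qquad c^{\mathrm T}x/\kappa=-1+O(\tau).$$
Infeasibility follows from item 5.

5. If (SD) is infeasible, then $p^*=\infty$. Otherwise $\kappa\to0$ by item 2, and for each feasible $y$, (5) gives $\kappa/\tau\le c^{\mathrm T}y+O(\kappa)$. Take the upper limit, and then the infimum over $y$. $\square$

**Remark 1** Duality theory is avoided at two places. Item 2 bounds $\kappa$ directly by the distance that defines strong infeasibility, so no certificate has to be supplied beforehand. Item 5 uses the test vector $(y,1,-c^{\mathrm T}y)$, which lies in $\mathcal H$ but need not lie in $\mathcal C$. Such vectors are not available if iterates are compared only with feasible solutions of (E), as in [7, Lemma 4].

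## 5 The Primal–Dual Model

Now let (P) and (D) be any pair as in Section 2. The data

$$(b,c),\qquad(c,b),\qquad\mathcal A\times\mathcal A^\perp,\qquad\mathcal K\times\mathcal K^*$$

define a self–dual program, in which $\Pi$ exchanges the two blocks. Its self–complementary solutions are the complementary pairs. It is strongly infeasible exactly when (P) or (D) is.

Let $w=(x,z,\tau,\kappa)$ be a weakly centered sequence for its embedding, and write

$$\hat x:=x/\tau,\qquad\hat z:=z/\tau,\qquad\alpha:=c^{\mathrm T}\hat x,\qquad\beta:=\alpha+\kappa/\tau.$$

After division by $\tau$, (3) and (4) give

$$\operatorname{dist}(\hat x,b+\mathcal A)=O(\kappa),\quad\operatorname{dist}(\hat z,c+\mathcal A^\perp)=O(\kappa),\quad b^{\mathrm T}\hat z=-\beta+O(\kappa).\tag{6}$$

Fix $y\in b+\mathcal A$ and $y'\in c+\mathcal A^\perp$, and apply (5) to the points $(y,c)$ and $(b,y')$. Using (6) in the second case, we get

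$$y^{\mathrm T}\hat z+\beta=c^{\mathrm T}y+O(\kappa),\qquad \hat x^{\mathrm T}y'-\alpha=b^{\mathrm T}y'+O(\kappa).\tag{7}$$

The next result is Theorem 6 of [7].

**Theorem 2** *For every weakly centered sequence of the primal–dual model:*

1. *A complementary pair exists if and only if $\limsup\tau>0$.*
2. *(P) or (D) is strongly infeasible if and only if $\limsup\kappa>0$.*
3. *If $\kappa\to0$, then $\operatorname{dist}(\hat x,b+\mathcal A)\to0$ and*
$$-d^*\le\liminf\alpha\le\limsup\beta\le p^*.$$

**Proof.** Items 1 and 2 are contained in Theorem 1. For item 3 use (6) and (7), noting that $y^{\mathrm T}\hat z\ge0$ for every feasible $y$ and $\hat x^{\mathrm T}y'\ge0$ for every feasible $y'$. $\square$

For strongly feasible programs the sequence determines the status completely. The next theorem is Theorem 8 of [7] with two amendments. In item 3 we divide $x$ by $|c^{\mathrm T}x|$ instead of by $\kappa$. In item 4 we add the condition on $\beta$. Section 5.1 shows that both original clauses fail for general cones. Our proof bypasses the intermediate Theorem 7 of [7], which we do not treat.

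**Theorem 3** *Suppose that (P) is strongly feasible. For every weakly centered sequence of the primal–dual model:*

1. *(P) is solvable if and only if $\liminf\tau>0$. In that case $(\hat x,\hat z)$ is bounded, and its cluster points are complementary pairs.*
2. *(P) is unbounded and (D) is strongly infeasible if and only if $\liminf\kappa>0$. In that case the cluster points of $x$ are improving directions.*
3. *(P) is unbounded and (D) is weakly infeasible if and only if $\kappa\to0$ and $\beta\to-\infty$. In that case $x/|c^{\mathrm T}x|$, for large $k$, is an improving direction sequence.*
4. *(D) is weakly feasible and (P) is not solvable if and only if $\tau\to0$, $\kappa/\tau\to0$ and $\beta$ is bounded below. In that case:*
   - *$\hat z$ is bounded, and its cluster points are optimal for (D);*
   - *the cluster points of $x$ are nonzero lower level directions;*
   - *$c^{\mathrm T}\hat x\to p^*$ and $\operatorname{dist}(\hat x,b+\mathcal A)\to0$.*

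**Proof.** Fix $y\in(b+\mathcal A)\cap\operatorname{int}\mathcal K$. By Theorem 1, either $\liminf\kappa>0$ or $\kappa\to0$.

Suppose that $\liminf\kappa>0$. At every cluster point $\bar\tau=0$, so $\bar x$ and $\bar z$ are directions of (P) and (D), and

$$c^{\mathrm T}\bar x=-\bar\kappa-b^{\mathrm T}\bar z=-\bar\kappa-y^{\mathrm T}\bar z<0.$$

Thus $\bar x$ is improving, (P) is unbounded and (D) is strongly infeasible. With Theorem 2, this proves item 2. Both sides of the other three equivalences are false in this case.

Assume from now on that $\kappa\to0$. We claim that

$$\alpha\to p^*,\qquad\beta\to p^*.\tag{8}$$

Write $\iota=(u_p,u_d,u_0,v_0)$ and $\epsilon:=\theta/\tau=O(\kappa)$. The constraint $w-\theta\iota\in\mathcal H$ gives $\hat x-\epsilon u_p\in(1-\epsilon u_0)b+\mathcal A$. Choose $M\ge u_0$ with $My-u_p\in\mathcal K$. Then

$$\frac{\hat x+\epsilon(My-u_p)}{1+\epsilon(M-u_0)}$$

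is feasible for (P). Hence $\liminf\alpha\ge p^*$, and Theorem 2 gives (8).

If $p^*=-\infty$, then (D) is infeasible by (1), and weakly so by Theorem 2. Since $\operatorname{dist}(\hat x,\mathcal A)=O(1)$ and $\alpha\to-\infty$, the vectors $x/|c^{\mathrm T}x|=\hat x/|\alpha|$ form an improving direction sequence. With (8), this proves item 3.

If $p^*$ is finite, then $\kappa/\tau=\beta-\alpha\to0$, and $\hat z$ is bounded by (7) and (2). By (6), its cluster points are feasible for (D) with value $-p^*$. By (1), they are optimal, and complementary to every optimal solution of (P). So (P) is solvable exactly when a complementary pair exists, and item 1 follows from Theorem 1.

Each side of the equivalence in item 4 now implies that $p^*$ is finite and $\tau\to0$. Conversely, assume these two facts. Then $z=\tau\hat z\to0$, so every cluster point of $w$ has the form $(\bar x,0,0,0)\in\mathcal H\cap\mathcal C$. It is nonzero because $\langle\iota,\bar w\rangle=N$. Hence $\bar x$ is a nonzero direction with $c^{\mathrm T}\bar x=0$, and the feasible program (D) is weakly feasible. The other assertions of item 4 follow from item 1, (6), (8) and the preceding paragraph. $\square$

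### 5.1 An Example with Slowly Diverging Objective

**Example 1** Let $f(s):=\log\log(s+4)$ and

$$S:=\{(s,t)\mid s\ge-1,\ -1\le t\le f(s)\}.$$

Let $\mathcal K\subset\Re^3$ be the closed cone generated by the convex set $S\times\{1\}$. The vector $u_p=(0,0,1)$ is interior to $\mathcal K$. The vector $u_d=(1,0,2)$ satisfies $u_d^{\mathrm T}x\ge\|x\|_\infty$ on $\mathcal K$, so $\mathcal K$ is pointed and $u_d\in\operatorname{int}\mathcal K^*$. Take

$$\mathcal A=\{x\mid x_3=0\},\qquad b=(0,0,1),\qquad c=(0,-1,0),\qquad\iota=(u_p,u_d,1,1).$$

Then $N=3$. The program (P) minimizes $-t$ over $S$. It is strongly feasible and unbounded, so (D) is infeasible.

For $k=1,2,\ldots$ put

$$\eta:=f'(k)=\frac1{(k+4)\log(k+4)},\qquad m:=k+f(k)+3,\qquad\sigma:=\frac{(1+\eta)m}{3},$$

and define $(w,\theta)$ by

$$\sigma x=(1+\eta)(k,f(k),1),\qquad\sigma z=(\eta,-1,f(k)-\eta k),$$

$$\sigma\tau=1+\eta,\qquad\sigma\kappa=\eta m,\qquad\sigma\theta=\eta.$$

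We have $x\in\mathcal K$, and $z\in\mathcal K^*$ because the concave function $f$ lies below its tangent at $k$. Substitution gives

$$w-\theta\iota\in\mathcal H,\qquad\langle\iota,w\rangle=3(1+\theta),\qquad\tau\kappa=3\theta\to0.$$

So the sequence is weakly centered. It satisfies

$$\tau=3/m\to0,\qquad\kappa/\tau=\eta m/(1+\eta)\to0.$$

Item 4 of [7, Theorem 8] would conclude from these two limits that (D) is feasible. In fact (D) is weakly infeasible, by Theorem 2. Moreover $\operatorname{dist}(x/\kappa,\mathcal A)=\tau/\kappa\to\infty$. So $x/\kappa$ is not an improving direction sequence, contrary to the last clause of item 3 there.

## 6 Existence of Weakly Centered Sequences

We return to an arbitrary self–dual program. We need the basic separation theorem [13, Theorem 11.3]: if $L$ and $Q$ are disjoint nonempty convex sets in a finite–dimensional space, then some nonzero linear function $\varphi$ satisfies $\varphi(l)\le\varphi(q)$ for all $l\in L$ and $q\in Q$.

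**Theorem 4** *Let (SD) be self–dual. For every $\theta>0$ and $\omega\in(0,1)$, the program (E) has a feasible solution $(w,\theta)$ with $\tau\kappa\ge\omega N\theta$. In particular, weakly centered sequences exist for every $\omega\in(0,1)$.*

**Proof.** We must show that the convex sets

$$L:=\{w\in\theta\iota+\mathcal H\mid\langle\iota,w\rangle=(1+\theta)N\},\qquad Q:=\{w\in\mathcal C\mid\tau\kappa\ge\omega N\theta\}$$

intersect. Since $\langle\iota,\iota\rangle>0$, Lemma 1 shows that $\iota\notin\mathcal H$, and hence that $\langle\iota,\cdot\rangle$ is not identically zero on $\mathcal H$. So $L$ is nonempty, as is $Q$. If they are disjoint, there is $g=(x',\tau',\kappa')\neq0$ with

$$\langle g,l\rangle\le\langle g,q\rangle\qquad(l\in L,\ q\in Q).\tag{9}$$

As $Q+\mathcal C\subseteq Q$, the function $\langle g,\cdot\rangle$ is nonnegative on $\mathcal C$, so $g\in\mathcal C$. It is bounded above on the affine set $L$, so it vanishes on $\{h\in\mathcal H\mid\langle\iota,h\rangle=0\}$. On $\mathcal H$ it therefore equals $\lambda\langle\iota,\cdot\rangle$ for some $\lambda$, which means that $g-\lambda\iota\in\mathcal H$.

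Define $\mu$ by $\langle\iota,g\rangle=(\lambda+\mu)N$. Expanding $\langle g-\lambda\iota,\,g-\lambda\iota\rangle=0$ and $\langle g-\lambda\iota,\,l-\theta\iota\rangle=0$ gives

$$\lambda\mu N=\tfrac12\langle g,g\rangle\ge\tau'\kappa'\ge0,\qquad\langle g,l\rangle=(\lambda+\mu\theta)N.$$

Also $\lambda+\mu>0$ by item 3 of Lemma 1. Thus $\lambda,\mu\ge0$ and $\lambda+\mu\theta>0$.

In (9), take the infimum over the points $q=(0,\tau,\kappa)\in Q$ with $\tau\kappa=\omega N\theta$. This yields

$$(\lambda+\mu\theta)N\le2\sqrt{\omega N\theta\,\tau'\kappa'}\le2N\sqrt{\omega\lambda\mu\theta}\le\sqrt\omega\,(\lambda+\mu\theta)N,$$

which contradicts $\omega<1$. $\square$

**Remark 2** The set $L\cap\mathcal C$ is compact, so letting $\omega\uparrow1$ gives a feasible solution with $\tau\kappa\ge N\theta$. This is best possible, since every feasible solution has $\tau\kappa\le\frac12\langle w,w\rangle=N\theta$. The construction in [7, Theorem 10] is given for the primal–dual model and has $\omega=1/(\nu+1)$, where $\nu$ is the barrier parameter.

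**Remark 3** For $\omega<1$ the sequence can be chosen in $\operatorname{int}\mathcal C$. Apply Theorem 4 with a constant in $(\omega,1)$, and move each solution sufficiently little towards $(\iota,1)$.

## 7 Conclusions

The main theorem of [7] and its value bounds follow from the estimate $\operatorname{dist}(w,\mathcal H)=O(\tau\kappa)$, and the sequences it describes exist by a single separation. The conic Farkas lemma for self–dual programs and strong duality under Slater's condition are not used. They come out as consequences, on combining Theorem 4 with Theorems 1 and 3.

Our existence proof is not an algorithm, and it says nothing about the barrier path itself. For computing weakly centered sequences one still turns to interior point methods such as those of [5, 10, 12], and Theorems 1–3 apply to any weakly centered sequence for (E) that such a method produces.
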